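\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Short Proofs and Corrections for a Multistart Algorithm\\ on Nonconvex Stochastic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two guarantees that Jaiswal and Larson state for their multistart algorithm MANSO: it starts finitely many local runs, and it identifies every local minimum with high probability. Their proof of the first guarantee disregards runs that are terminated in the iteration in which they begin. With that convention, we prove it by the pigeonhole principle, on every sample path and with no hypothesis on the objective or the noise. Without the convention it is false in general, and we give a short proof for nondegenerate noise. The second guarantee is false as stated, already for a double well with Gaussian noise. We prove a corrected version by following a single run.
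\end{abstract}

\section{Introduction}
We study the search for all local minima of
\begin{equation}\label{eq:so}\tag{SO}
 \min_{x\in\cD}\ f(x):=\mathbb{E}_\xi[F(x,\xi)],
\end{equation}
where $\cD\subset\R^d$ is compact with positive volume and only the noisy values $F(x,\xi)$ can be observed.

Jaiswal and Larson~\cite{JL} designed the algorithm MANSO for this task. It draws uniform samples, launches a local method from each sample that has no competitive neighbor, and terminates a run that comes within $2\omega$ of a point visited by another run. They state that MANSO almost surely starts finitely many runs \cite[Theorem~1]{JL} and identifies all local minima with high probability \cite[Theorem~2]{JL}. Throughout, we refer to the arXiv version of their paper.

In this paper we give a simpler proof of the finiteness theorem. The word ``starts'' needs care here. Near stationary points, the proof in~\cite{JL} bounds the number of runs by invoking the termination rule. That rule acts after a launch, so it can limit only the \emph{retained} runs, those not terminated in their first iteration. We show that their number is finite because $\cD$ is compact and for no other reason (Theorem~\ref{thm:finite}(a)). The proof uses no Taylor expansion, volume estimate, tail inequality, or Borel--Cantelli lemma.

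Away from stationary points, the proof in~\cite{JL} bounds all launches, retained or not. We recover this as well, by a self-contained first-order argument (Theorem~\ref{thm:finite}(b)). The same argument bounds all launches in the whole domain when the noise is nondegenerate (Theorem~\ref{thm:finite}(c)). For general noise, the number of launches can be almost surely infinite (Proposition~\ref{prop:infinite}).

We do not prove the identification theorem as stated, because it is false (Proposition~\ref{prop:miss}). Our replacement, Theorem~\ref{thm:id}, has an almost sure conclusion but asks for more. It strengthens the separation hypothesis of~\cite{JL}. It also requires either an occasional waiver of the starting test, or exact comparisons together with domains of attraction that surround their minima.

\paragraph{Related Work}
MANSO descends from the Multi-Level Single Linkage method of Rinnooy Kan and Timmer~\cite{RT1,RT2}, of which Larson and Wild~\cite{LW} gave a parallel extension. The union bound in our Lemma~\ref{lem:cone} is the argument of \cite[Theorem~8]{RT1}, also used in~\cite{JL}. We apply it to a fixed cone, which avoids the second-order volume estimate of \cite[Lemma~7]{RT1}. Following the lowest sample near a minimum, as in case~(ii) of Theorem~\ref{thm:id}, also goes back to~\cite{RT1,RT2}. Case~(i) is ordinary multistart along a subsequence.

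Two further ideas come from~\cite{JL}, the only earlier analysis of MANSO that we know. One is to control the starting test by a variance inequality. The other is that the termination rule limits the runs coming from one small ball. They use this around stationary points, and our simplification is to use it on a finite cover of the whole domain. Packing arguments of this kind are standard, and other multistart methods also merge nearby searches~\cite{CM} or stop them early~\cite{ZGSZ}.

Sections~\ref{sec:not}--\ref{sec:alg} set out the notation, the hypotheses, and the algorithm. Section~\ref{sec:an} contains the theorems, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:con} a summary. Two lemmas are proved in the appendix.

\section{Notations and Definitions}\label{sec:not}
We write $m$ for Lebesgue measure, $\cB(a;r)=\{z\in\cD:\|z-a\|\le r\}$, and $t_+=\max(t,0)$. The samples $a_1,a_2,\dots$ are independent and uniform on $\cD$, and $S_k=\{a_1,\dots,a_k\}$. The estimate of $f(x)$ from $n$ measurements is $\hat f_n(x)$, where $n$ is fixed. Probability over the noise alone is $P_\xi$, and probability over everything is $P$. A sequence of events holds with high probability (w.h.p.) if its probabilities tend to $1$. We also use the following.
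\begin{itemize}[itemsep=1pt]
\item $X^*$ is the set of local minima, $Y^*$ is the set of other stationary points, and $\eta$ is the infimum of the distances between distinct points of $X^*\cup Y^*$.
\item $\cQ_\tau$ is the set of points of $\cD$ at distance less than $\tau$ from $\partial\cD$, and $\cT_\omega=\bigcup_{x\in X^*\cup Y^*}\cB(x;\omega)$.
\item For a fixed $\sigma>4$, $r_k$ is the radius of a Euclidean ball of volume $m(\cD)\,\sigma\log k/k$.
\item $s(z,a)$ is the standard deviation of $\hat f_n(z)-\hat f_n(a)$.
\item $\X^a_1,\X^a_2,\dots$ are the iterates that the local method $M$ generates from $a$ if left uninterrupted. Since $M$ is a method for \eqref{eq:so}, we take them to lie in $\cD$.
\end{itemize}

\begin{definition}[Domain of attraction]\label{def:doa}
For $x^*\in X^*$, the set $\LL_{x^*}$ consists of the points $a\in\cD$ for which $\X^a_i\to x^*$ in probability.
\end{definition}

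\begin{definition}[Identification]\label{def:id}
A run from $a\in\LL_{x^*}$ \emph{identifies} $x^*$ if $\|\X^a_i-x^*\|<\omega$ for all large $i$.
\end{definition}

\begin{definition}[Blocking]
Fix $\beta\in(0,\frac12)$. A point $z\ne a$ \emph{blocks} $a$ if
\[
 P_\xi\bigl(\hat f_n(z)-\hat f_n(a)>s(z,a)/\sqrt\beta\bigr)\le\beta .
\]
\end{definition}
The restriction $z\neq a$ is implicit in~\cite{JL}. Without it, every sample would block itself and no run would be launched.

\section{Assumptions}\label{sec:ass}
The first three assumptions are those of~\cite{JL}. They concern the problem, the estimates, and the local method.

\begin{assumption}\label{as:1}
The function $f$ is twice continuously differentiable on $\cD$, $\eta>0$, and $X^*\cup Y^*$ does not meet $\cQ_\tau$.
\end{assumption}
By compactness, $X^*\cup Y^*$ is then finite.

\begin{assumption}\label{as:2}
Each $\hat f_n(x)$ has mean $f(x)$ and finite variance.
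\end{assumption}
In particular, if $s\equiv0$, then $z\neq a$ blocks $a$ exactly when $f(z)\le f(a)$.

\begin{assumption}\label{as:3}
For every $x^*\in X^*$ the following hold.
\begin{enumerate}[itemsep=1pt]
\item $m(\LL_{x^*}\setminus\cQ_\tau)>0$.
\item $\LL_{x^*}$ is disjoint from the other domains of attraction.
\item For $a\in\LL_{x^*}$ and every $\nu>0$, the event $\|\nabla f(\X_i^a)\|^2<\nu$ holds w.h.p. For all large $i$, it implies $\|\X^a_i-x^*\|<\omega$ almost surely.
\item Iterates generated from $\LL_{x^*}$ are almost surely more than $\omega$ away from iterates generated from any other domain of attraction.
\end{enumerate}
\end{assumption}
As in the proofs of~\cite{JL}, $\omega$ here is the tolerance used by the algorithm. Part~4 is meant to stop unrelated runs from terminating each other. However, the termination radius is $2\omega$, and a run may begin outside every domain of attraction. For Theorem~\ref{thm:id} only, we therefore use the following stronger form. Like part~4, it is restrictive.

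\begin{assumption}\label{as:4}
Almost surely, $\|\X^a_i-\X^b_j\|>2\omega$ for all $x^*\in X^*$, all samples $a\in\LL_{x^*}$ and $b\notin\LL_{x^*}$, and all $i,j\ge1$.
\end{assumption}

\section{Statement of the Algorithm}\label{sec:alg}
Fix $\omega\in(0,\eta/2)$. MANSO maintains the set $L_k$ of all local iterates generated through iteration $k$ and the set $\hat X^*_k$ of recorded minima. Both are initially empty. At iteration $k$, it tests each $a\in S_k$ against four conditions.
\begin{enumerate}[label=\textbf{S\arabic*},itemsep=1pt]
\item No point of $S_k\cap\cB(a;r_k)$ blocks $a$.
\item Every point of $\hat X^*_{k-1}$ is more than $\omega$ away from $a$.
\item $a\notin\cQ_\tau$.
\item No run has yet been launched from $a$.
\end{enumerate}
Iteration $k=1,2,\dots$ consists of the following steps, numbered as in~\cite{JL}.
\begin{enumerate}[label=\textbf{Step \arabic*.},start=4,leftmargin=5em,itemsep=1pt]
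\item Draw $a_k$.
\item Launch a run from every $a\in S_k$ that satisfies S1--S4.
\item Advance each active run by one iterate. Add these iterates to $L_{k-1}$ to form $L_k$.
\item Terminate each run whose new iterate is within $2\omega$ of a point of $L_{k-1}$ generated by another run.
\item Retire the runs found to have identified a minimum, and record those minima.
\end{enumerate}
A run is \emph{retained} if Step~7 does not terminate it in the iteration of its launch.

No test for Step~8 is specified in~\cite{JL}. We allow any rule that makes no false report: a retired run comes from some $\LL_{x^*}$, and its recorded point is at distance less than $\omega$ from $x^*$. We say that MANSO \emph{identifies} $x^*$ if a run from $\LL_{x^*}$ either is retired, or continues forever and identifies $x^*$. The time of identification is the iteration at which that run is retired or after which it stays within $\omega$ of $x^*$.

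The proof of \cite[Theorem~2]{JL} reads Step~7 as terminating only the later of two runs. We call this the \emph{seniority convention}: runs are ordered by launch time, with ties broken by sample index, and each is compared only with older runs. Theorem~\ref{thm:id} uses this convention. Our other results hold with or without it.

\section{MANSO Asymptotic Analysis}\label{sec:an}
We begin with two lemmas about S1, proved in the appendix. They are needed only to count runs that are not retained. The first says that a point blocks $a$ unless it is worse than $a$ by a fixed fraction of the noise level.

\begin{lemma}\label{lem:block}
Under Assumption~\ref{as:2}, a point $z\ne a$ blocks $a$ whenever $f(z)-f(a)\le\frac12\sqrt\beta\,s(z,a)$.
\end{lemma}

The second says that launches cease wherever there is slope or noise.

\begin{lemma}\label{lem:cone}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that a Borel set $\cK\subseteq\cD$ and a constant $c>0$ satisfy
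\begin{equation}\label{eq:nd}
 \|\nabla f(a)\|+\frac{s(z,a)}{\|z-a\|}\ge c
 \qquad\text{for all } a\in\cK,\ z\in\cB(a;c)\setminus\{a\}.
\end{equation}
Then almost surely only finitely many runs are launched from $\cK$.
\end{lemma}

We now prove finiteness. Part~(a) uses neither lemma. Parts~(a) and~(b) together cover every run counted in the proof of \cite[Theorem~1]{JL}.

\begin{theorem}\label{thm:finite}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item On every sample path, MANSO retains only finitely many runs. This remains true if S1--S3 are replaced by any other conditions.
\item Under Assumptions~\ref{as:1} and~\ref{as:2}, it almost surely launches only finitely many runs from $\cD\setminus\cT_\omega$.
\item If, in addition, there is $c>0$ such that $s(z,a)\ge c\|z-a\|$ whenever $\|z-a\|\le c$, then it almost surely launches only finitely many runs in total.
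\end{enumerate}
\end{theorem}

\begin{proof}
(a) Partition the compact set $\cD$ into finitely many cells, say $N$, of diameter less than $2\omega$. If a run launched at iteration $k$ is retained, then by Step~7 its first iterate lies in a cell that contains no point of $L_{k-1}$. That cell contains a point of $L_j$ for every $j\ge k$. Hence at most $N$ iterations launch a retained run, and each iteration launches finitely many runs.

(b) The closure of $\cD\setminus\cT_\omega$ is compact and contains no stationary point, so $\|\nabla f\|$ has a positive lower bound there. Apply Lemma~\ref{lem:cone} with $\cK=\cD\setminus\cT_\omega$.

(c) Apply Lemma~\ref{lem:cone} with $\cK=\cD$.
\end{proof}

Part~(c) applies if estimates at distinct points are independent with variance at least $v>0$, since $c=(2v)^{1/4}$ then works. Independent additive Gaussian noise is an example.

We turn to identification. The point of the next proof is that only the oldest run from each domain of attraction matters.

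\begin{theorem}\label{thm:id}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, with the seniority convention. Almost surely, MANSO identifies every $x^*\in X^*$ for which it launches a run from $\LL_{x^*}$. It identifies all local minima almost surely, and does so by iteration $k$ w.h.p., in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item S1 and S2 are waived for the new sample $a_k$ whenever $k$ belongs to a fixed infinite set.
\item S1--S4 are unchanged, $s\equiv0$, and each $x^*\in X^*$ is interior to $\LL_{x^*}\setminus\cQ_\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu>\max_{\cD}\|\nabla f\|^2$ in Assumption~\ref{as:3}.3, so that the gradient condition always holds. There are countably many samples and iterates. Hence, almost surely, the uninterrupted run from every sample in $\LL_{x^*}$ identifies $x^*$. Now consider the oldest run launched from $\LL_{x^*}$. All older runs come from outside $\LL_{x^*}$, so by Assumption~\ref{as:4}, Step~7 never terminates it. This proves the first assertion.

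Since $X^*$ is finite, it remains to show for each $x^*$ that a run is almost surely launched from $\LL_{x^*}$. The last time of identification is then almost surely finite, which also gives the w.h.p.\ statement.

(i) The exempt samples are infinitely many, independent, and uniform. By Assumption~\ref{as:3}.1, one of them almost surely falls in $\LL_{x^*}\setminus\cQ_\tau$, and it launches a run.

(ii) A local minimum that is an isolated stationary point is strict. We can therefore choose a closed ball $\cU\subseteq\LL_{x^*}\setminus\cQ_\tau$ centered at $x^*$ in which $x^*$ is the only minimizer and the only stationary point. By the implicit function theorem, the level sets of $f$ in $\cU$ are null. So almost surely the samples in $\cU$ have distinct values, and they are also dense in $\cU$. The lowest point $b_k$ of $S_k\cap\cU$ thus tends to $x^*$. For large $k$ we have $\cB(b_k;r_k)\subseteq\cU$, so $b_k$ satisfies S1 and S3.

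Suppose no run is ever launched from $\LL_{x^*}$. Then $b_k$ satisfies S4. Every recorded point is within $\omega$ of another minimum, hence at least $\eta-\omega>\omega$ away from $x^*$. So $b_k$ also satisfies S2 for large $k$ and launches a run, a contradiction.
\end{proof}

Theorem~\ref{thm:finite}(a) applies in both cases. In case~(i) there are infinitely many launches, but the exempt iterations can be arbitrarily sparse, and all but finitely many runs end after one iterate.

\section{Counterexamples}\label{sec:ex}
Both examples satisfy Assumptions~\ref{as:1}--\ref{as:4} and use S1--S4 unchanged.

\subsection{Noise can hide a minimum}
\begin{proposition}\label{prop:miss}
For all $\sigma>4$, $n\ge1$, and $\beta\in(0,\frac12)$, there is an instance with two local minima on which, with probability at least $1/8$, MANSO launches at most one run in total. Hence \cite[Theorem~2]{JL} is false.
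\end{proposition}

\begin{proof}
Let $\cD=[0,1]$, $\tau<\frac14$, $\omega<\frac18$, and
\[
 f(x)=\sqrt{\beta/n}\,\bigl(x-\tfrac14\bigr)^2\bigl(x-\tfrac34\bigr)^2 .
\]
Add independent standard Gaussian noise to every measurement, and let $\hat f_n$ be the sample mean. For $i\ge1$, let $\X^a_i=\frac14$ if $a<\frac12$ and $\X_i^a=\frac34$ otherwise. The assumptions hold with $\eta=\frac14$. The rest of the proof does not depend on this choice of $M$.

Here $s(z,a)=\sqrt{2/n}$ for $z\ne a$, and $0\le f\le(3/16)^2\sqrt{\beta/n}$. By Lemma~\ref{lem:block}, every point blocks every other point. A launch at iteration $k$ therefore requires a sample with no other sample within $r_k=\sigma\log k/(2k)$.

The $k$ samples cut $[0,1]$ into $k+1$ gaps whose lengths are uniformly distributed on the simplex. Thus $j$ specified gaps all exceed $r$ with probability $(1-jr)_+^k$. For $k\ge2$, each of the two outermost samples needs one specified gap to exceed $r_k$, and each other sample needs two. So a launch at iteration $k$ has probability at most
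\[
 p_k=2(1-r_k)_+^k+k(1-2r_k)_+^k .
\]
For $k=2,3,4$ we have $r_k>\log2>\frac23$, so $p_k\le2\cdot3^{-k}$. For $k\ge5$, the inequality $1-t\le e^{-t}$ gives $p_k\le2k^{-2}+k^{-3}$. Therefore
\[
 \sum_{k\ge2}p_k\le\frac{26}{81}+\int_4^\infty(2t^{-2}+t^{-3})\,dt
 =\frac{26}{81}+\frac{17}{32}<\frac78 .
\]
With probability at least $1/8$, no run is launched after iteration~$1$. A single run cannot identify both minima.
\end{proof}

The proof in~\cite{JL} notes that a given blocking point eventually falls outside the shrinking ball $\cB(a;r_k)$, and concludes that $a$ then launches a run. It overlooks the new blocking points sampled in the meantime.

\subsection{Infinitely many launches}
\begin{proposition}\label{prop:infinite}
There is an instance on which MANSO almost surely launches infinitely many runs. Hence \cite[Theorem~1]{JL} is false if every launch is counted.
\end{proposition}

\begin{proof}
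Let $\cD=[-2,2]^2$, $\tau=\frac12$, $\omega<\frac12$, and $f(x,y)=y^2+3x^4-4x^3$. The stationary points are the origin and the unique local minimum $(1,0)$. Let $F=f+\xi$ with $\xi$ standard Gaussian, and average the same $n$ draws at all points, so that $s\equiv0$. With $\X^a_i=(1,0)$ for all $a$ and $i$, the assumptions hold. Recorded points lie within $\omega$ of $(1,0)$, so S2 and S3 always hold on a fixed neighborhood of the origin.

For large $k$, put $h_k=1/(kr_k)$ and $\cR_k=[-r_k,r_k]\times[-h_k,h_k]$. Since $r_k$ is a constant multiple of $\sqrt{\log k/k}$, we have $h_k\to0$ and $r_k^3/h_k^2=k^2r_k^5\to0$. Let $E_k$ be the event that one point $a\in S_k$ lies in $\cR_k$ and the others lie outside $2\cR_k$. These rectangles have areas $4/k$ and $16/k$, so
\[
 P(E_k)=\tfrac14(1-1/k)^{k-1}\ge1/(4e).
\]
On $E_k$, any other point $z=(x,y)$ of $S_k\cap\cB(a;r_k)$ has $|x|\le2r_k$, and hence $|y|>2h_k$. Using $|3x^4-4x^3|\le7|x|^3$ for $|x|\le1$, we get
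\[
 f(z)-f(a)>3h_k^2-63r_k^3>0
\]
for large $k$. Thus $a$ satisfies S1--S3, and it has launched a run by the end of iteration $k$.

The event that infinitely many $E_k$ occur has probability at least $1/(4e)$. It is invariant under finite permutations of the i.i.d.\ samples, so its probability is $1$ by the Hewitt--Savage zero--one law. The rectangles $\cR_k$ shrink to the origin, which almost surely is not a sample. Hence infinitely many distinct samples launch runs.
\end{proof}

\section{Conclusion}\label{sec:con}
MANSO retains finitely many runs because of its termination rule and the compactness of the domain. The starting test S1 is needed only to limit launches that would be terminated at once, and under noise it can also suppress launches that are needed to find a minimum. Because the pigeonhole proof does not involve the starting conditions, S1 and S2 can be waived on a sparse set of iterations. Under Assumption~\ref{as:4}, this restores identification while keeping the number of retained runs finite. Weakening that assumption remains an open task.

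\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $Z=\hat f_n(z)-\hat f_n(a)$ and $s=s(z,a)$, so that $\mathbb{E}Z\le\frac12\sqrt\beta\,s$. If $s=0$, then $Z\le0$ almost surely and the claim holds. Otherwise put $t=(1-\beta/2)s/\sqrt\beta$, which satisfies $t^2\ge s^2(1-\beta)/\beta$. Cantelli's one-sided form of Chebyshev's inequality gives
\[
 P_\xi\bigl(Z>s/\sqrt\beta\bigr)\le P_\xi(Z-\mathbb{E}Z\ge t)\le\frac{s^2}{s^2+t^2}\le\beta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
For a unit vector $e$, the cone $\{u:e^Tu\le-\delta\|u\|\}$ occupies a fraction $\theta$ of each ball centered at $0$. This fraction does not depend on $e$ and tends to $\frac12$ as $\delta\downarrow0$. Since $\sigma>4$, we can fix $\delta\in(0,\frac12\sqrt\beta]$ with $\theta\sigma>2$.

Let $k$ be so large that $r_k<\min(\tau,c)$ and that $\nabla f$ changes by at most $\delta c$ between points of $\cD$ at distance at most $r_k$. Let $a\in\cK\setminus\cQ_\tau$. The Euclidean ball of radius $r_k$ about $a$ lies in $\cD$. At least a fraction $\theta$ of it consists of points $z=a+u\ne a$ with $\nabla f(a)^Tu\le-\delta\|\nabla f(a)\|\,\|u\|$. For these points, the mean value theorem and \eqref{eq:nd} give
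\[
 f(z)-f(a)\le\delta\bigl(c-\|\nabla f(a)\|\bigr)\|u\|\le\delta\,s(z,a),
\]
so they block $a$ by Lemma~\ref{lem:block}. A sample at $a$ can thus satisfy S1 only if the other $k-1$ samples all miss a set of probability at least $\theta\sigma\log k/k$. Samples in $\cQ_\tau$ are excluded by S3. A union bound over the $k$ samples yields
\[
 P(\text{a launch from $\cK$ at iteration $k$})
 \le k\Bigl(1-\frac{\theta\sigma\log k}{k}\Bigr)^{k-1}=O(k^{1-\theta\sigma}).
\]
This is summable. By the Borel--Cantelli lemma, almost surely only finitely many iterations launch a run from $\cK$, and each of them launches finitely many.
\end{proof}

\end{document}
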